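# Any Advantage over Guessing Reveals a Statistical Database

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinur and Nissim showed that an $n$-bit database can be almost entirely reconstructed in polynomial time if its subset sums are released with error $o(\sqrt n)$. We determine what can be reconstructed when only a fraction $\beta$ of the subset sums is released within error $\mathcal E$ and the rest are arbitrary. Let $N=\lfloor 2\mathcal E\rfloor+1$, and define $z_\beta$ by $\Pr[|Z|\le z_\beta]=\beta$ for a standard normal $Z$. We give a polynomial-time, non-adaptive attack that uses no side information. With probability $\Omega(\beta^2)$ it recovers all but about $2N^2/z_\beta^2$ bits. For $\beta$ bounded away from $1$ this number is optimal, including the leading constant, even among unbounded attacks.

In particular, a database that is accurate $1+\gamma$ times as often as the blind answer $|q|/2$ lets an efficient adversary list a string that agrees with it on a $\frac12+\Omega(\gamma)$ fraction of the entries.

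## 1 Introduction

Imagine a statistics office that holds one confidential bit about each of $n$ people and runs a service that counts the ones in any requested subset. The office knows that fairly accurate answers to all requests would give away the data. So it answers only one request in a thousand accurately, does not say which, and fills in the others with decoys designed to mislead. How many bits has it protected?

There is a much simpler policy to compare with. The office can suppress $k$ bits, half of them ones, count each of them as $\frac12$, and disclose everything else. The answers then have a roughly normal error, with standard deviation $\sqrt k/4$. For a suitable $k$ they are accurate just as often as before. We prove that, against an efficient adversary who may submit a short list of guesses, no system of decoys protects asymptotically more bits than suppression does.

**A Threshold for Rarely Accurate Answers.** Suppose a fraction $\beta$ of all queries is answered within $\mathcal E$. An interval of radius $\mathcal E$ contains at most $N=\lfloor2\mathcal E\rfloor+1$ integers. Let $z_\beta$ satisfy $\Pr[|Z|\le z_\beta]=\beta$ for a standard normal $Z$. Suppression meets this accuracy requirement with $k\approx4N^2/z_\beta^2$, and it forces an adversary to make about $k/2$ mistakes. This is the threshold:

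$$\rho(\mathcal E,\beta)=\frac{2N^2}{z_\beta^2}.$$

For small $\beta$ and large $\mathcal E$ it is asymptotic to $\frac{16}{\pi}\,\mathcal E^2/\beta^2$.

### 1.1 A Brief Background

Earlier attacks can be grouped by the fraction of accurate answers that they need.

**Mostly Accurate Answers.** Dinur and Nissim [4] recover all but $\varepsilon n$ bits when $\mathcal E=o(\sqrt n)$ and all but a negligible fraction of the answers are accurate. Dwork, McSherry and Talwar [5] use $O(n)$ weighted queries and tolerate a constant fraction of arbitrary answers, up to about $0.239$ for Gaussian weights. Dwork and Yekhanin [6] simplify and sharpen the original attack. They also give a different attack that tolerates almost one half of arbitrary answers.

**Rarely Accurate Answers.** Kantor and Nissim [11] gave the first efficient attack for a polynomially small fraction of accurate answers. The result closest to ours is due to Haitner, Mazor, Silbak and Tsfadia [9, Theorem 1.6]. They consider estimates of the inner product of a secret $\pm1$ vector with a uniform $\pm1$ query. The estimates need only be within $\ell$ with probability $300\ell/\sqrt n$, a large constant times the success rate of a blind guess. For nine tenths of the entries, their algorithm recovers the entry *when given all the other $n-1$ entries*. This rules out differential privacy, but it does not reconstruct the database from the answers alone.

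### 1.2 Database Privacy

When $\beta\le\frac12$ the answers cannot single out the database. The office can split the queries among about $1/\beta$ unrelated strings, only one of which is real. We therefore ask for an attack that succeeds with probability polynomial in $\beta$. Repeating it yields a short list, one member of which is close to the database. Such a list is a serious breach, since a few known entries suffice to pick a good member (Corollary 9).

As in [9], we regard the answering algorithm as a fixed function of the query. This covers every one-time release, including the CD model of [4], and also algorithms that add fresh noise to each answer. It does not cover algorithms that choose their answers by examining the adversary's other queries. For those, in the mostly accurate regime, the attacks of [4, 5] apply and ours does not.

### 1.3 This Work

Our main result (Theorem 5) is the following. For every constant $\gamma>0$, and for all $\mathcal E\ge0$ and $0<\beta\le1$, a non-adaptive polynomial-time adversary outputs, with probability $\Omega_\gamma(\beta^2)$, a string whose distance from the database is at most

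$$\rho(\mathcal E,\beta)+\gamma N^2/\beta^2+O_\gamma(1).$$

The exponent of the running time is an absolute constant, which we have not tried to optimize. When $\beta$ is bounded away from $1$ we have $N^2/\beta^2=O(\rho)$, so the bound can be written as $(1+\gamma)\rho+O_\gamma(1)$. In this range, and for $\rho\le n/2$, the distance $(1-\gamma)\rho$ cannot be achieved (Theorem 7).

Thus the condition $\mathcal E=o(\sqrt n)$ of [4] becomes $N=o(\beta\sqrt n)$ for every $\beta$. Compared with [9], the $n-1$ known entries are replaced by none for producing a list, and by $O(\log n)$ for choosing from it. Moreover, reconstruction begins at a factor $1+\gamma$ above blind guessing (Corollary 8).

**Reconstruction as Decoding of Waves.** Accurate answers make the function $e^{2i\theta\cdot\text{answer}}$ correlate with $e^{2i\theta\cdot\text{true sum}}$ for some frequencies $\theta$. We first locate the database from one such correlation. This gives distance $O(N^2/\beta^2)$, and a much smaller distance if high frequencies contribute significantly. If they do not, we partition the entries into a bounded number of classes. We show that the variation of the database inside the classes acts on the true sums like normal noise that is independent of the answers. The accuracy $\beta$ limits the variance of this noise, and guessing the majority bit of each class gives the exact constant.

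Several ingredients have precedents. Fourier analysis of integer inner products was used for privacy lower bounds by McGregor et al. [12]. Guessing logarithmically many values and averaging over their combinations comes from the Goldreich–Levin theorem [8], in Rackoff's proof. Fixing the query on random blocks is familiar from direct product decoding [10]. Our waves are product states, whose learning from quantum copies is studied in [1, 2]. Taking the top eigenvectors of a smoothed influence matrix follows Diakonikolas et al. [3], and turning them into a partition is in the spirit of weak regularity [7]. Our proofs do not rely on the results of these papers.

### 1.4 Organization of this paper

Section 2 fixes the model and the tools. Section 3 develops the attack in three steps, proves the matching lower bound, and draws consequences. Appendix A proves the Partition Lemma.

## 2 Preliminaries

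**Notation.** Hamming distance is written $\mathbf{dist}$, the Euclidean norm of a vector is $|y|$, and $i=\sqrt{-1}$. Let $P(z)=\Pr[|Z|\le z]$ for a standard normal $Z$. This function is increasing and concave on $[0,\infty)$. Its inverse is $\beta\mapsto z_\beta$, with $z_1=\infty$. Given $\mathcal E\ge0$ and $0<\beta\le1$, we put

$$N=\lfloor2\mathcal E\rfloor+1,\qquad \Lambda=N/\beta,\qquad \rho=2N^2/z_\beta^2\le\tfrac4\pi\Lambda^2 .$$

### 2.1 The Model – Rarely Accurate Databases

**Definition 1.** *A* database *is a string $d\in\{0,1\}^n$. The exact answer to a query $q\subseteq[n]$ is $a_q=\sum_{j\in q}d_j$. A function $\mathcal A$ from queries to real numbers is* $(\mathcal E,\beta)$-accurate *for $d$ if*

$$\Pr_{q}\big[\,|\mathcal A(q)-a_q|\le\mathcal E\,\big]\ge\beta$$

*for a uniformly random $q\subseteq[n]$.*

The adversary knows $n,\mathcal E,\beta$ and has oracle access to $\mathcal A$. It is *non-adaptive* if it chooses all its queries before seeing any answer.

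*Remark 1.* If the answering algorithm uses fresh coins for each query, then an adversary who never repeats a query faces a random function with independent values. Suppose the accuracy is $\beta$ on average over the coins. By Hoeffding's inequality, this function is $(\mathcal E,\beta-2^{-n/3})$-accurate except with negligible probability.

Answers may be truncated to $[0,n]$ without loss of accuracy. We describe the algorithms with real arithmetic, and inverse-polynomial precision suffices throughout. In the attacks we assume $\Lambda\le n$, since otherwise every output meets the stated bounds.

### 2.2 Fourier and Probability Tools

For $f,g:\{\pm1\}^U\to\mathbb C$, let $\langle f,g\rangle=\mathbf E[f\bar g]$ under the uniform distribution, and let $\|f\|^2=\langle f,f\rangle$. Write $f(r)=\sum_S\hat f(S)r^S$, where $r^S=\prod_{j\in S}r_j$. Define

$$\partial_jf(r)=\tfrac12\big(f(r^{j\to1})-f(r^{j\to-1})\big),\qquad I(f)=\sum_j\|\partial_jf\|^2=\sum_S|S|\,|\hat f(S)|^2 .$$

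If $r'$ is obtained from $r$ by resampling each coordinate independently with probability $p$, then

$$\mathbf E\big[f(r)\overline{g(r')}\big]=\sum_S(1-p)^{|S|}\hat f(S)\overline{\hat g(S)}. \tag{1}$$

These facts can be found in [13, Chapters 1–2]. For a frequency $\theta$, which will be clear from the context, the *wave* of $y\in\mathbb R^n$ is $\chi_y(r)=e^{i\theta\,y\cdot r}$.

We estimate expectations of bounded variables by sampling. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(1/\delta))$ samples give error at most $\varepsilon$ with probability $1-\delta$. For a binomial variable $X\sim\mathrm{Bin}(k,\frac12)$ we use the bound $\Pr[X=t]\le k^{-1/2}$ and the local limit theorem

$$\Pr[X=t]=\sqrt{2/(\pi k)}\;e^{-2(t-k/2)^2/k}+o(k^{-1/2}),$$

which holds uniformly in the integer $t$ as $k\to\infty$.

## 3 Impossibility results

We first recover a string from a single correlated wave. We then apply this to rarely accurate answers, losing a constant factor in the distance. Finally we remove that factor.

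### 3.1 A Single Frequency

In this subsection fix $0<|\theta|\le\pi/2$, $0<\tau\le\frac12$, and an oracle $g:\{\pm1\}^n\to\mathbb C$ with $|g|\le1$. Call $d\in\{0,1\}^n$ *heavy* if $|\langle g,\chi_d\rangle|^2\ge\tau$. Put

$$\Delta=1-\cos\theta=\Theta(\theta^2),\qquad D=\lceil\log_{3/2}(1/\tau)\rceil,\qquad k=1536D/\Delta .$$

**Lemma 1.** *A non-adaptive algorithm, running in time $\mathrm{poly}(n,1/\tau,1/|\theta|)$, outputs a list of strings such that each heavy $d$ is, with probability at least $3/4$, within distance $k$ of a member of the list.*

The idea is to filter $g$ so that the result, divided by the unknown wave $\chi_d$, has small total influence. Each bit can then be decided separately, because each wrong decision accounts for a definite share of that influence.

*Proof.* Let $p_1,\dots,p_m$ consist of $D$ copies of $1/(4D)$ and two copies of $2^{-t}/(8D)$ for each $1\le t\le\lceil\log_2n\rceil$. Then $\sum_lp_l\le\frac12$ and $2^m=\mathrm{poly}(n,1/\tau)$. Put $\kappa=2/\pi$, $\mu=(1+\kappa)/2$ and $\zeta=\mu^m\tau/4$. One trial of the algorithm is as follows.

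> **[Splitting Phase]** Independently place each coordinate in at most one of the blocks $B_1,\dots,B_m,B'_1,\dots,B'_m$, choosing each of $B_l$ and $B'_l$ with probability $p_l$. Let $U=[n]\setminus\bigcup_lB_l$.
>
> **[Filtering Phase]** For each $l$ choose uniform $s_l^0,s_l^1\in\{\pm1\}^{B_l}$ and a uniform angle $\alpha_l$, all independently. For $r\in\{\pm1\}^U$ define
> $$f(r)=2^{-m}\sum_{b\in\{0,1\}^m}e^{i\,b\cdot\alpha}\,g(s_1^{b_1},\dots,s_m^{b_m},r).$$
>
> **[Rounding Phase]** For $j\in U$ and $b\in\{0,1\}$, estimate
> $$J_j(b)=\tfrac14\,\mathbf E_r\big|e^{-i\theta b}f(r^{j\to1})-e^{i\theta b}f(r^{j\to-1})\big|^2$$
> to within $\Delta\zeta/8$. Let $c_j$ be the bit with the smaller estimate.
>
> To obtain $c_j$ for $j\notin U$, repeat the last two phases independently with the blocks $B'_l$.

A value of $f$ costs $2^m$ queries. So in polynomial time all the estimates of a trial can be made correct with probability at least $\frac12$. It suffices to show that a trial succeeds with inverse-polynomial probability, as the list can then consist of the outputs of polynomially many trials.

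Fix a heavy $d$ and let $h=g\overline{\chi_d}$. Then $|\hat h(\emptyset)|^2\ge\tau$ and $\|h\|\le1$. Define $u$ by the formula for $f$, with $h$ in place of $g$ and with

$$\alpha'_l=\alpha_l+\theta\,d_{B_l}\cdot(s_l^1-s_l^0)$$

in place of $\alpha_l$. Then $f$ equals $\chi_{d_U}u$ times a constant of modulus one. In particular, $\|f\|=\|u\|\le1$ and $J_j(d_j)=\|\partial_ju\|^2$.

Modulo $2\pi$, the angles $\alpha'_l$ are uniform and independent of each other, of the blocks, and of the points $s_l^b$. Condition on the event that they all lie in $[-\pi/2,\pi/2]$, for both families of blocks. This event has probability $4^{-m}$. It preserves the independence, and it makes $\mathbf E e^{i\alpha'_l}=\kappa$.

*The effect of the filter.* Fix the blocks. For $T\subseteq U$,

$$\hat u(T)=\sum_{S:\,S\cap U=T}\hat h(S)\prod_lY_l(S\cap B_l),\qquad\text{where } Y_l(V)=\tfrac12\big((s_l^0)^V+e^{i\alpha'_l}(s_l^1)^V\big).$$

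The expectation of $Y_l(V)\overline{Y_l(V')}$ is $0$ if $V\ne V'$, is $\frac12$ if $V=V'\neq\emptyset$, and is $\mu$ if $V=V'=\emptyset$. Therefore

$$\mathbf E|\hat u(T)|^2=\mu^m\sum_{S:\,S\cap U=T}|\hat h(S)|^2\lambda(S),\qquad\text{where }\lambda(S)=(1+\kappa)^{-\#\{l\,:\,S\cap B_l\ne\emptyset\}}. \tag{2}$$

Now average over the blocks. For $Q\subseteq[m]$, the set $S$ misses all the blocks indexed by $Q$ with probability $(1-\sum_{l\in Q}p_l)^{|S|}\le\prod_{l\in Q}e^{-p_l|S|}$. Expanding the product below gives

$$\mathbf E\,\lambda(S)=\mathbf E\prod_l\frac{1+\kappa\mathbf 1[S\cap B_l=\emptyset]}{1+\kappa}\le\prod_l\frac{1+\kappa e^{-p_l|S|}}{1+\kappa}.$$

Every factor on the right is at most $1$, and it is at most $\frac23$ when $p_l|S|\ge2$. If $|S|>16D$, the latter holds for the first $D$ blocks and for $2t$ further blocks, where $t=\lfloor\log_2(|S|/16D)\rfloor$. Hence

$$\mathbf E\lambda(S)\le\tau(4/9)^t\le 32D\tau/|S|.$$

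By Markov's inequality, with probability at least $\frac12$ both families of blocks satisfy

$$\sum_{|S|>16D}|S|\,|\hat h(S)|^2\lambda(S)\le128D\tau .$$

Fix such blocks. By (2) we have $\mathbf E\|u\|^2\ge\mu^m\tau$ and

$$\mathbf E\,I(u)\le16D\,\mathbf E\|u\|^2+128D\mu^m\tau\le144D\,\mathbf E\|u\|^2 .$$

The variable $\|u\|^2-I(u)/(288D)$ is thus at most $1$ and has expectation at least $2\zeta$. So it is at least $\zeta$ with probability at least $\zeta$, and in that case

$$\|u\|^2\ge\zeta,\qquad I(u)\le288D\|u\|^2. \tag{3}$$

*The effect of rounding.* For complex numbers $x,y$,

$$|x-y|^2+|x-e^{2i\theta}y|^2\ge2(|x|^2+|y|^2)-4|x||y|\cos\theta\ge2\Delta(|x|^2+|y|^2).$$

It follows that $J_j(0)+J_j(1)\ge\Delta\|u\|^2$. Suppose that (3) holds and the estimates are correct. If $c_j\ne d_j$, then $J_j(d_j)\ge J_j(1-d_j)-\Delta\zeta/4$, and so

$$\|\partial_ju\|^2=J_j(d_j)\ge\tfrac38\Delta\|u\|^2 .$$

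By (3), this happens for at most $768D/\Delta$ coordinates of $U$. The same argument applies to the second family, independently once the blocks are fixed. A trial therefore gives $\mathbf{dist}(c,d)\le k$ with probability at least $4^{-m}\zeta^2/4$. □

We next replace the list by one random string, whose chance of success does not depend on $n$.

**Lemma 2.** *A non-adaptive algorithm, running in time $\mathrm{poly}(n,1/\tau,1/|\theta|)$, outputs a string $c$ such that for each heavy $d$,*

$$\Pr\big[\mathbf{dist}(c,d)\le C\log^2(1/\tau)/\theta^2\big]\ge|\langle g,\chi_d\rangle|^2/800,$$

*where $C$ is an absolute constant.*

*Proof.* Let $p=1/(k\Delta)\le\frac12$. Define the *score* of a string $c$ by

$$W(c)=\sum_S(1-p)^{|S|}\big|\widehat{g\overline{\chi_c}}(S)\big|^2 .$$

By (1), scores can be estimated using queries that do not depend on $c$. They have two properties.

First, suppose $\mathbf{dist}(c,d)\le k$. Applying Cauchy–Schwarz to $\langle g,\chi_d\rangle=\langle g\overline{\chi_c},\chi_{d-c}\rangle$ and using $\sin^2\theta\le2\Delta$, we get

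$$|\langle g,\chi_d\rangle|^2\le W(c)\sum_S\frac{|\widehat{\chi_{d-c}}(S)|^2}{(1-p)^{|S|}}=W(c)\Big(1+\frac{p\sin^2\theta}{1-p}\Big)^{\mathbf{dist}(c,d)}\le e^4\,W(c). \tag{4}$$

Second, suppose that $c^1,\dots,c^L$ have pairwise distances at least $2k\ln L$. Then

$$\sum_tW(c^t)\le2. \tag{5}$$

To see this, let $B$ be the resampled set in (1). Then $W(c)$ is the expectation of $|\mathbf E_{r_B}[g\overline{\chi_c}]|^2$ over $B$ and over the coordinates of $r$ outside $B$. Fix both. The sum of these squares over $c^1,\dots,c^L$ is at most the norm of the Gram matrix of the waves restricted to $B$. That norm is at most

$$1+\sum_{t\ne t'}(\cos\theta)^{\mathbf{dist}(c^t_B,\,c^{t'}_B)} .$$

The expectation over $B$ of each term of the sum is $(1-p\Delta)^{\mathbf{dist}(c^t,c^{t'})}\le L^{-2}$, which proves (5).

Put $L=\lceil401/\tau\rceil$ and proceed as follows.

> **[Query Phase]** Run Lemma 1. For each member $c$ of the list, compute an estimate $\tilde W(c)$ of $W(c)$ to within $\tau/200$, so that all estimates are correct with probability at least $3/4$.
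>
> **[Weeding Phase]** Discard the strings with $\tilde W<\tau/100$. Scan the others in decreasing order of $\tilde W$. Keep a string if its distance from every string already kept is at least $2k\ln L$.
>
> **[Output Phase]** Output each kept $c$ with probability $\tilde W(c)/4$. Output $0^n$ with the remaining probability, or if these numbers sum to more than $1$.

With probability at least $\frac12$, the estimates are correct and the list contains some $c^*$ within distance $k$ of $d$. Assume this. Each kept string has $W\ge\tilde W/2\ge\tau/200$, so (5) shows that fewer than $L$ strings are kept. By (5) again, their estimates sum to at most $4$.

By (4) and $e^4<55$, we have $\tilde W(c^*)\ge|\langle g,\chi_d\rangle|^2/100$. So $c^*$ is not discarded, and some kept string within distance $2k\ln L$ of $c^*$ has at least as large an estimate. That string is output with probability at least $|\langle g,\chi_d\rangle|^2/400$. Its distance from $d$ is at most $k+2k\ln L=O(\log^2(1/\tau)/\theta^2)$. □

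### 3.2 Polynomially Bounded Adversary – Distance $O(N^2/\beta^2)$

From now on let $\mathcal A$ be $(\mathcal E,\beta)$-accurate for $d$. Identify a query $q$ with the vector $r\in\{\pm1\}^n$ that equals $1$ exactly on $q$, so that $2a_q=\|d\|_1+d\cdot r$. Let $F(r)=\lceil\mathcal A(q)-\mathcal E\rceil$. Whenever the answer is accurate, $a_q-F(r)\in\{0,\dots,N-1\}$. Define

$$g_\theta(r)=e^{2i\theta F(r)},\qquad \varphi(\theta)=\mathbf E\,e^{2i\theta(a_q-F(r))}=e^{i\theta\|d\|_1}\langle\chi_d,g_\theta\rangle .$$

Given $0<\eta\le1$, put $\ell=\lceil\eta N\rceil$ and define a window on the integers by

$$\omega(t)=\tfrac1\ell\,\#\{b\in\{0,\dots,\ell-1\}:0\le t+b\le N+\ell-2\}.$$

It takes values in $[0,1]$ and equals $1$ on $\{0,\dots,N-1\}$. It is supported on at most $(1+2\eta)N$ consecutive integers. Let $\hat\omega(\theta)=\sum_t\omega(t)e^{-2i\theta t}$. The function $\ell\omega$ is the convolution of the indicators of two intervals, of sizes $N+\ell-1\le2N$ and $\ell$. Hence, using Cauchy–Schwarz and Parseval for the second bound,

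$$|\hat\omega(\theta)|\le2N,\qquad\frac1\pi\int_{-\pi/2}^{\pi/2}|\hat\omega(\theta)|\,d\theta\le\sqrt{2/\eta}. \tag{6}$$

Accuracy and Fourier inversion give

$$\beta\le\mathbf E\,\omega(a_q-F(r))=\frac1\pi\int_{-\pi/2}^{\pi/2}\hat\omega(\theta)\varphi(\theta)\,d\theta. \tag{7}$$

We measure the contribution of the high frequencies to (7) by

$$H(K)=\frac1\pi\int_{K/\Lambda<|\theta|\le\pi/2}|\hat\omega(\theta)\varphi(\theta)|\,d\theta .$$

Let $\mathcal M_\eta$ be the following adversary. It is non-adaptive, and it runs in time $n^{O(1)}$ because $\Lambda\le n$.

> **[Sampling Phase]** Draw $\theta\in[-\pi/2,\pi/2]$ with density proportional to $|\hat\omega(\theta)|$.
>
> **[Decoding Phase]** If $|\theta|>1/(4\Lambda)$, run Lemma 2 on $g_\theta$ with $\tau=(8\Lambda\theta)^{-4}$. Otherwise output $0^n$.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. If $K\ge\frac14$ and $H(K)\ge\beta/(8K)$, then with probability $\Omega(\eta\beta^2/K^2)$ the output of $\mathcal M_\eta$ is within distance $C_1\Lambda^2/K$ of $d$.*

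*Proof.* Call $\theta$ *useful* if $|\theta|>K/\Lambda$ and $|\varphi(\theta)|\ge(8\Lambda\theta)^{-2}$. The other frequencies contribute at most

$$\frac{4N}\pi\int_{K/\Lambda}^\infty\frac{d\theta}{(8\Lambda\theta)^2}=\frac{\beta}{16\pi K}$$

to $H(K)$, so the useful ones contribute at least $\beta/(16K)$. By (6), the sampled frequency satisfies

$$\mathbf E_\theta\big[\mathbf 1[\theta\text{ useful}]\,|\varphi(\theta)|\big]\ge\sqrt{\eta/2}\cdot\frac\beta{16K}.$$

At a useful frequency $d$ is heavy, and Lemma 2 succeeds with probability at least $|\varphi(\theta)|^2/800$. Jensen's inequality now gives the stated probability. With $y=\Lambda|\theta|>K\ge\frac14$, the distance guaranteed by Lemma 2 is $O(\Lambda^2\log^2(8y)/y^2)=O(\Lambda^2/K)$. □

**Theorem 4.** *Let $C_0=4C_1$. If $\mathcal A$ is $(\mathcal E,\beta)$-accurate for $d$, then with probability $\Omega(\beta^2)$ the output $c$ of $\mathcal M_1$ satisfies $\mathbf{dist}(c,d)\le C_0N^2/\beta^2$.*

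*Proof.* By (6), the frequencies $|\theta|\le1/(4\Lambda)$ contribute at most $\beta/\pi$ to (7). So $H(\frac14)\ge\beta/2$, and Lemma 3 applies with $K=\frac14$. □

### 3.3 Polynomially Bounded Adversary – The Exact Constant

**Theorem 5.** *For every $\gamma>0$ there are a constant $C_\gamma$ and a non-adaptive adversary, running in time $C_\gamma n^{O(1)}$ with an absolute exponent, such that the following holds for all $n$, $\mathcal E\ge0$ and $0<\beta\le1$. If $\mathcal A$ is $(\mathcal E,\beta)$-accurate for $d$, then the output $c$ satisfies*

$$\Pr\Big[\mathbf{dist}(c,d)\le\frac{2N^2}{z_\beta^2}+\gamma\frac{N^2}{\beta^2}+C_\gamma\Big]\ge\frac{\beta^2}{C_\gamma}.$$

The proof uses the following lemma, which is proved in Appendix A. It says that, at low frequencies, the variation of $d$ inside a few suitable classes behaves like independent normal noise.

**Lemma 6 (Partition Lemma).** *For all $T\ge1$ and $\delta>0$ there are constants $R_0,L$ and an algorithm running in time $O_{T,\delta}(1)\cdot n^{O(1)}$ with the following property. Given $R\ge R_0$, a string $c$ with $\mathbf{dist}(c,d)\le R^2$, and oracle access to $F$, it outputs a partition of $[n]$ into at most $L$ classes. Its queries depend neither on $c$ nor on the answers. Let $w\in[0,1]^n$ be obtained by averaging $d$ over each class, and let $\sigma=|d-w|$. Then with probability at least $\frac12$,*

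$$\int_{|\theta|\le T/R}\Big|\langle\chi_d,g_\theta\rangle-e^{-\theta^2\sigma^2/2}\langle\chi_w,g_\theta\rangle\Big|\,d\theta\le\frac\delta R. \tag{8}$$

*Proof of Theorem 5.* We may assume $\gamma\le1$. The function $b\mapsto b/z_b$ extends continuously to $[0,1]$. Hence $\beta/z_{(1-\xi)\beta}\to\beta/z_\beta$ uniformly in $\beta$ as $\xi\to0$. Choose $0<\xi<\frac12$, depending only on $\gamma$, such that always

$$2N^2/z_{(1-\xi)\beta}^2\le\rho+\gamma\Lambda^2. \tag{9}$$

Set

$$\eta=\delta=\xi/8,\qquad K=\max\{C_1/\gamma,\ 48/(\gamma\xi)\},\qquad T=\sqrt{C_0}\,K,\qquad R=\sqrt{C_0}\,\Lambda,$$

and take $R_0,L$ from Lemma 6. If $\Lambda<\max\{K,R_0\}$, then Theorem 4 gives distance $O_\gamma(1)$ and we are done. So assume $\Lambda\ge\max\{K,R_0\}$.

With probability $\frac12$ the adversary runs $\mathcal M_\eta$ and returns its output. Otherwise it does the following.

> **[Coarse Phase]** Run $\mathcal M_1$ to obtain a string $c$.
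>
> **[Partition Phase]** Run Lemma 6 on $R$ and $c$.
>
> **[Guessing Phase]** Output a uniformly random string among those that are constant on each class.

Below, $\omega$ and $H$ refer to the parameter $\eta$. If $H(K)\ge\beta/(8K)$, then by Lemma 3 the first branch achieves distance at most $\gamma\Lambda^2$ with probability $\Omega_\gamma(\beta^2)$. So assume $H(K)<\beta/(8K)\le\xi\beta/8$.

In the second branch, with probability $\Omega(2^{-L}\beta^2)$, three things happen: the coarse string is within $R^2$ of $d$, inequality (8) holds, and the guess takes a majority value of $d$ on every class. Assume that they do. A class of size $s$ with average $v$ contributes $s\min\{v,1-v\}$ mistakes, and it contributes $sv(1-v)$ to $\sigma^2$. So the output makes at most $2\sigma^2$ mistakes. If $2\sigma^2\le\gamma\Lambda^2$ we are done, so assume

$$\sigma^2>\gamma\Lambda^2/2. \tag{10}$$

For uniform $r$ and an independent standard normal $Z$, define

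$$X=\tfrac12(\|d\|_1+w\cdot r)-F(r)+\tfrac12\sigma Z .$$

This variable has a continuous density $p_X$, and

$$\psi(\theta):=\mathbf E\,e^{2i\theta X}=e^{i\theta\|d\|_1}e^{-\theta^2\sigma^2/2}\langle\chi_w,g_\theta\rangle .$$

We change the right side of (7) in three steps.

1. Restrict the integral to $|\theta|\le K/\Lambda=T/R$. This changes it by at most $H(K)\le\xi\beta/8$.
2. Replace $\varphi$ by $\psi$. By (6) and (8), this changes it by at most $2N\delta/(\pi R)\le\xi\beta/8$.
3. Extend the integral to all of $\mathbb R$. By (6), (10) and $e^{-x}\le1/x$, this changes it by at most
$$\frac{4N}\pi\int_{K/\Lambda}^\infty\frac{2\,d\theta}{\theta^2\sigma^2}=\frac{8N\Lambda}{\pi K\sigma^2}\le\frac{16\beta}{\pi K\gamma}\le\frac{\xi\beta}8 .$$

Fourier inversion on the real line now gives

$$(1-3\xi/8)\beta\le\frac1\pi\int_{\mathbb R}\hat\omega(\theta)\psi(\theta)\,d\theta=\sum_t\omega(t)\,p_X(t). \tag{11}$$

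Conditioned on $r$, the variable $X$ is normal with standard deviation $\sigma/2$. Its conditional density is $\sigma^{-2}$-Lipschitz, and it gives mass at most $P(N'/\sigma)$ to any interval of length $N'$. So the sum of this density over $N'$ consecutive integers is at most $P(N'/\sigma)+N'/\sigma^2$. Apply this to the support of $\omega$, for which $N'\le(1+\xi/4)N$. By the concavity of $P$, by (10), and because $\Lambda\ge K$,

$$\sum_t\omega(t)p_X(t)\le(1+\xi/4)P(N/\sigma)+\frac{6\beta}{\gamma\Lambda}\le(1+\xi/4)P(N/\sigma)+\frac{\xi\beta}8 .$$

Together with (11), this yields $P(N/\sigma)\ge(1-\xi)\beta$, that is, $\sigma\le N/z_{(1-\xi)\beta}$. By (9), the number of mistakes is at most $2\sigma^2\le\rho+\gamma\Lambda^2$. □

### 3.4 Tightness of the Impossibility Results

Suppression shows that the leading term of Theorem 5 cannot be lowered, whatever the running time.

**Theorem 7.** *Fix $0<\gamma<\frac12$. Suppose that $\beta\le1-\gamma$ and that $s=\min\{\rho,n/2\}$ exceeds a constant depending only on $\gamma$. Then there are a set $\mathcal D\subseteq\{0,1\}^n$ and a single function $\mathcal A$ that is $(\mathcal E,\beta)$-accurate for every $d\in\mathcal D$, such that for every string $c$,*

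$$\Pr_{d\in\mathcal D}\big[\mathbf{dist}(c,d)\le(1-\gamma)s\big]\le e^{-\gamma^2s/10}.$$

*Proof.* Let $k$ be the largest even integer not exceeding $(2-\gamma)s$. Let $\mathcal D$ consist of the strings with exactly $k/2$ ones, all in the first $k$ positions. For a query $q$, exactly $N$ integers $t$ satisfy $-N/2<t-|q\cap[k]|/2\le N/2$. Let $\mathcal A(q)$ be their midpoint. It is within $(N-1)/2\le\mathcal E$ of each of them.

Fix $d\in\mathcal D$, and let $X$ count the positions of $[k]$ at which $d$ agrees with the indicator vector of $q$. Then $X\sim\mathrm{Bin}(k,\frac12)$ and $X-k/2=2a_q-|q\cap[k]|$. So the fraction of accurate answers is at least

$$\Pr[-N<X-k/2\le N]=(1+o(1))\,P(2N/\sqrt k). \tag{12}$$

Here the $o(1)$ term tends to zero as $k\to\infty$, uniformly in $N\ge1$. This follows from the local limit theorem when $N\le\sqrt k$, and from the central limit theorem otherwise.

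Our choice of $k$ gives $2N/\sqrt k\ge(1+\gamma/4)z_\beta$. The ratio $P((1+\gamma/4)z)/P(z)$ extends continuously to $[0,z_{1-\gamma}]$ and exceeds $1$ throughout that interval. It is therefore bounded below by a constant greater than $1$. Hence (12) is at least $\beta$ for large $s$.

For large $s$ we also have $k/2-(1-\gamma)s\ge\gamma s/3$. By Hoeffding's inequality, a uniform $k$-bit string is within $(1-\gamma)s$ of $(c_1,\dots,c_k)$ with probability at most $e^{-\gamma^2s/9}$. Conditioning on having $k/2$ ones multiplies this by at most $k+1\le e^{\gamma^2s/90}$. □

Since $\mathcal A$ does not depend on $d$, the same bound applies to the output of any adversary. In this range $\rho=\Omega_\gamma(\Lambda^2)$ and $\Lambda\ge1/\beta$. So when $\rho\le n/2$, the success probability at distance $(1-\gamma)\rho$ is $o(\beta^2)$ as $\rho\to\infty$.

### 3.5 A Closer Look at the Threshold

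Let $\beta_0=P(2N/\sqrt n)$. For even $n$, equation (12) with $k=n$ shows that an algorithm that never looks at the data is $(\mathcal E,(1-o(1))\beta_0)$-accurate for every balanced database. Any constant-factor improvement on this accuracy can be exploited efficiently.

**Corollary 8.** *Fix $\gamma>0$ and let $n$ be large. If $\mathcal A$ is $(\mathcal E,\beta)$-accurate for $d$ with $\beta\ge(1+\gamma)\beta_0$, then a polynomial-time adversary outputs $c$ with $\mathbf{dist}(c,d)\le\frac{n}{2(1+\gamma)}$, with probability $\Omega_\gamma(\beta^2)\ge\Omega_\gamma(1/n)$.*

*Proof.* Put $y=2N/\sqrt n$. By concavity, $P((1+\gamma)y)\le(1+\gamma)P(y)\le\beta$. So $z_\beta\ge(1+\gamma)y$ and $\rho\le n/(2(1+\gamma)^2)$. Also $P(y)\le1/(1+\gamma)$, so $y=O_\gamma(1)$. Hence $\beta\ge P(y)=\Omega_\gamma(y)$ and $\Lambda^2=O_\gamma(n)$. Apply Theorem 5 with a sufficiently small constant in place of $\gamma$. □

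**From a List to a Single Guess.** A few known entries make the attack succeed with high probability.

**Corollary 9.** *Fix $\varepsilon>0$. Let $\mathcal A$ be $(\mathcal E,\beta)$-accurate for $d$ with $N=o(\beta\sqrt n)$. A polynomial-time adversary who is also given $d_j$ at $O_\varepsilon(\log n)$ independent uniform positions outputs $c$ with $\mathbf{dist}(c,d)\le\varepsilon n$, with probability $1-O(1/n)$.*

*Proof.* We have $\beta^2\ge1/n$ for large $n$. Run $\mathcal M_1$ independently $n^2$ times. By Theorem 4, some output is within $o(n)$ of $d$, except with probability $e^{-\Omega(n)}$. By Hoeffding's inequality and a union bound, the known entries estimate all $n^2$ distances to within $\varepsilon n/3$, with probability at least $1-1/n$. Output the string with the smallest estimate. □

When a majority of the answers is accurate, no side information is needed. For $\mathcal E=o(\sqrt n)$, the next statement gives $\mathrm{poly}(n)$-non-privacy exactly as defined in [4, Definition 3].

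**Corollary 10.** *Fix $\gamma>0$. If $\mathcal A$ is $(\mathcal E,\frac12+\gamma)$-accurate for $d$, then a polynomial-time adversary outputs $c$ with $\mathbf{dist}(c,d)=O_\gamma(N^2)$, with probability $1-e^{-\Omega(n)}$.*

*Proof.* Run $\mathcal M_1$ independently $n$ times. Except with probability $e^{-\Omega(n)}$, some output $c^*$ is within $4C_0N^2$ of $d$. Let $V=N+2N\sqrt{C_0/\gamma}$. For each output $c$ and each $t\in\frac12\mathbb Z$ with $|t|\le n/2$, define the *agreement* of $(c,t)$ to be

$$\Pr_q\Big[\,\big|\mathcal A(q)-\textstyle\sum_{j\in q}c_j-t\big|\le V\Big].$$

We have $\sum_{j\in q}(d_j-c_j)=\frac12\sum_j(d_j-c_j)+\frac12(d-c)\cdot r$. For $c=c^*$, the last term has variance at most $C_0N^2$. By Chebyshev's inequality, some pair $(c^*,t)$ therefore has agreement at least $\frac12+\frac{3\gamma}4$.

Estimate all the agreements to within $\gamma/4$, with total failure probability $e^{-n}$, and output the string $c$ of the best pair. That pair has agreement above $\frac12$. So on at least a $\gamma$ fraction of the queries, it agrees with an accurate answer. On these queries $\frac12(d-c)\cdot r$ lies in a fixed interval of length $4V$. This variable is a shifted binomial with $\mathbf{dist}(c,d)$ trials, so $\mathbf{dist}(c,d)\le(4V+1)^2/\gamma^2$. □

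Two questions remain. Theorem 5 produces a list of size $O_\gamma(\beta^{-2})$, while splitting the queries among unrelated strings forces only size $\Omega(\beta^{-1})$. We do not know the right exponent. We also do not know how much of the theorem survives when the answering algorithm may adapt to the adversary's other queries.

## A The Partition Lemma

*Proof of Lemma 6.* Let $0<\varepsilon<1$ be a constant to be chosen at the end. We will take $R_0\ge T^2$, so that $T/R\le1$ and $T^4/R^2\le1$. Throughout, $|\theta|\le T/R$.

Put $f_\theta=\chi_c\overline{g_\theta}$. This function has modulus one, and $\langle\chi_{c+y},g_\theta\rangle=\mathbf E[\chi_yf_\theta]$ for every $y\in\mathbb R^n$. Its multilinear extension to $\mathbb C^n$ is

$$G_\theta(u)=\sum_S\hat f_\theta(S)u^S=\mathbf E\Big[f_\theta(r)\prod_j(1+u_jr_j)\Big].$$

Define a real symmetric matrix $M_\theta$ by

$$M_\theta(j,l)=\mathrm{Re}\sum_S2^{-|S|}\,\widehat{\partial_jf_\theta}(S)\,\overline{\widehat{\partial_lf_\theta}(S)} .$$

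For $h\in\mathbb R^n$ we have

$$h^\top M_\theta h=\sum_S2^{-|S|}\Big|\sum_jh_j\widehat{\partial_jf_\theta}(S)\Big|^2\ge0,\qquad \mathrm{tr}\,M_\theta=\sum_S|S|\,2^{1-|S|}|\hat f_\theta(S)|^2\le1. \tag{13}$$

Let $M$ be the average of $M_\theta$ over $|\theta|\le T/R$. By (1) with $p=\frac12$, each entry of $M$ is the expectation of a variable bounded by $1$. That variable is computed from four values of $F$, at points that do not depend on $c$. The algorithm is as follows.

> **[Query Phase]** By sampling, compute a symmetric matrix $\tilde M$ all of whose entries are, with probability at least $\frac12$, within $\varepsilon^2/n$ of those of $M$.
>
> **[Rounding Phase]** From an orthonormal eigenbasis of $\tilde M$, select the vectors with eigenvalue greater than $2\varepsilon^2$. If there are more than $\varepsilon^{-2}$, output the trivial partition. For each selected $e$, define $\bar e$ as follows. If $|e_j|>1/(\varepsilon R)$, then $\bar e_j=0$. Otherwise $\bar e_j$ is $e_j$ rounded toward zero to a multiple of $\varepsilon/R$.
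>
> **[Output Phase]** Put $j$ and $l$ in the same class when $c_j=c_l$ and $\bar e_j=\bar e_l$ for every selected $e$.

There are at most $L=2(2\varepsilon^{-2}+1)^{\varepsilon^{-2}}$ classes. Assume the estimates are correct, so that $\|\tilde M-M\|_{\mathrm{op}}\le\varepsilon^2$. Then the ordered eigenvalues of the two matrices differ by at most $\varepsilon^2$. By (13), at most $\varepsilon^{-2}$ vectors are selected, and their eigenvalues sum to at most $2$.

Write $x=d-c$, $v=w-c$ and $h=x-v=d-w$. All three lie in $[-1,1]^n$. The vector $v$ is constant on each class, and $h$ sums to zero on each class. So

$$|v|^2+\sigma^2=|x|^2\le R^2. \tag{14}$$

A class of size $s$ with average $b$ contributes $sb(1-b)$ to $|h|^2$ and twice as much to $\|h\|_1$. Hence $\|h\|_1=2\sigma^2\le2R^2$.

**Claim 11.** *The average of $|G_\theta(i\theta x)-G_\theta(i\theta v)|$ over $|\theta|\le T/R$ is at most $5\varepsilon Te^{T^2}$.*

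*Proof.* For a selected $e$, the vector $\bar e$ is constant on classes, so $\bar e\cdot h=0$. Thus

$$|e\cdot h|\le\frac\varepsilon R\|h\|_1+\sum_{j:\,|e_j|>1/(\varepsilon R)}|e_j|\le2\varepsilon R+\varepsilon R\sum_je_j^2=3\varepsilon R .$$

Expanding $h$ in the eigenbasis of $\tilde M$, we get

$$h^\top Mh\le\varepsilon^2R^2+h^\top\tilde Mh\le\varepsilon^2R^2+2\varepsilon^2R^2+2(3\varepsilon R)^2=21\varepsilon^2R^2. \tag{15}$$

Every point $u$ on the segment from $i\theta v$ to $i\theta x$ has $|u|\le T$. The derivative $\partial G_\theta/\partial u_j$ is the multilinear extension of $\partial_jf_\theta$. So Cauchy–Schwarz and (13) give

$$\Big|\sum_jh_j\frac{\partial G_\theta}{\partial u_j}(u)\Big|^2\le h^\top M_\theta h\cdot\sum_S2^{|S|}|u^S|^2=h^\top M_\theta h\cdot\prod_j(1+2|u_j|^2)\le e^{2T^2}h^\top M_\theta h .$$

Integrating along the segment,

$$|G_\theta(i\theta x)-G_\theta(i\theta v)|\le(T/R)\,e^{T^2}\,(h^\top M_\theta h)^{1/2}.$$

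Average over $\theta$, and apply Jensen's inequality and (15). □

**Claim 12.** *If $y\in[-1,1]^n$ and $|y|\le R$, then*

$$\langle\chi_{c+y},g_\theta\rangle=e^{-\theta^2|y|^2/2}\,G_\theta(i\theta y)+O(T^2/R).$$

*Proof.* Put $t=\theta y$. Then $|t_j|\le1$ and $\sum_jt_j^4\le T^4/R^2\le1$. Since the coordinates of $r$ are independent,

$$\Big\|\chi_y-e^{-|t|^2/2}\prod_j(1+it_jr_j)\Big\|^2=1-2e^{-|t|^2/2}\prod_j(\cos t_j+t_j\sin t_j)+e^{-|t|^2}\prod_j(1+t_j^2).$$

For $|s|\le1$ we have $\cos s+s\sin s=e^{s^2/2+O(s^4)}$ and $1+s^2=e^{s^2+O(s^4)}$. So the right side is $O(\sum_jt_j^4)=O(T^4/R^2)$. Multiply the function inside the norm by $f_\theta$, take expectations, and apply Cauchy–Schwarz. □

Apply Claim 12 to $x$ and to $v$. By (14),

$$\langle\chi_d,g_\theta\rangle-e^{-\theta^2\sigma^2/2}\langle\chi_w,g_\theta\rangle=e^{-\theta^2|x|^2/2}\big(G_\theta(i\theta x)-G_\theta(i\theta v)\big)+O(T^2/R).$$

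By Claim 11, the left side of (8) is therefore at most

$$\frac{2T}R\Big(5\varepsilon Te^{T^2}+O(T^2/R)\Big).$$

This is at most $\delta/R$ once $\varepsilon$ is small enough and $R_0$ is large enough in terms of $T$ and $\delta$. □
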